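# A DIRECT PROOF OF A VISCOSITY CONVERGENCE THEOREM FOR FINITELY MANY NONEXPANSIVE MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of Jung's theorem on the strong convergence of asymptotically regular viscosity iterates for finitely many nonexpansive mappings, under its original hypotheses. The space is reflexive, its norm is uniformly Gâteaux differentiable, and its weakly compact convex subsets have the fixed point property. The limit is found by minimizing the upper limit of weighted averages of squared distances to the iterates. The proof needs no implicit path, Banach limit or subsequence.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Banach space $E$. A self-mapping $T$ of $C$ is *nonexpansive* if it is $1$-Lipschitz, and $Fix(T)$ is its fixed point set. The letter $f$ stands for a *contraction* of $C$, that is, a $k$-Lipschitz self-mapping with $0<k<1$.

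In 1967, Halpern [4] studied the iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n \tag{1.1}$$

in Hilbert space. Bauschke [1] treated a cyclic version for finitely many mappings, and Moudafi [12] replaced the anchor $u$ by $f(x_n)$. Banach space results on these schemes and their variants were obtained by Shioji and Takahashi [15], Xu [17, 18], Kim and Xu [7] and Jung [5], among others.

In [6], Jung considered nonexpansive mappings $T_1,\dots,T_N$, extended periodically by $T_{n+N}=T_n$, and the scheme

$$x_0\in C,\qquad y_n=\beta_nx_n+(1-\beta_n)T_{n+1}x_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n. \tag{IS}$$

His main result is restated as Theorem 3.1 below.

In this class of spaces, the established proof of such results has three parts.

* **(a)** For a suitable nonexpansive $S$, the implicit path $z_s=sf(z_s)+(1-s)Sz_s$ is shown to converge to a point $q$ as $s\to0$. This is a version of Reich's theorem [14]. One minimizes a convex function, extracts a convergent subsequence and identifies the cluster points. In [6] this part is quoted from [5] as Theorem J.
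* **(b)** The iterates are compared with the path. Interchanging the limits in $n$ and $s$ gives $\limsup_n\langle f(q)-q,J(x_n-q)\rangle\le0$, where $J$ is the duality mapping.
* **(c)** A recursive inequality then yields $x_n\to q$.

Later simplifications retain the path. Xu [17] and Kohlenbach and Leuştean [8] removed the Banach limits used in [15]; see also [10]. Suzuki [16] reduced viscosity schemes to schemes with a constant anchor. Chancelier [2] treated many schemes at once by isolating (b) and (c). The dependence of such results on Reich's theorem is discussed in [9].

In this paper we prove Jung's theorem without the path. The recursion in (c) averages its error terms with certain weights. We average the functions $\|x_n-\cdot\|^2$ with *the same weights* and minimize the upper limit of these averages. A single inequality, (3.5) below, then shows both that the minimum is zero and that the whole sequence converges to the minimizer. Thus the path, the subsequence argument and all of (b) disappear. Beyond the hypotheses, we use only basic facts on weak compactness and on the derivative of the norm.

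## 2. PRELIMINARIES AND LEMMAS

Let $U$ be the unit sphere of $E$. The norm is *uniformly Gâteaux differentiable* if, for each $v\in E$, the quotient $(\|x+tv\|-\|x\|)/t$ converges as $t\to0$, uniformly in $x\in U$. We assume this from now on.

Each $x\in E$ then has exactly one functional $J(x)\in E^*$ with $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$. For $x\in U$ the limit above is $\langle v,J(x)\rangle$. Consequently $J(cx)=cJ(x)$ for real $c$, and

$$\lim_{t\to0}\frac{\|x+tv\|^2-\|x\|^2}{t}=2\langle v,J(x)\rangle,\qquad x,v\in E. \tag{2.1}$$

A set has the *fixed point property* if each of its nonexpansive self-mappings has a fixed point. As in [6], a sequence generated by (IS) is called *asymptotically regular* if $\|x_{n+N}-x_n\|\to0$.

The next two facts are standard, and we include their proofs. The second is the simplest case of a familiar lemma on recursive inequalities (cf. [17]).

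**Lemma 2.1.** *Let $v\in E$ and $M,\varepsilon>0$. For all sufficiently small $t>0$,*

$$2\langle v,J(x)\rangle\le\frac{\|x\|^2-\|x-tv\|^2}{t}+\varepsilon\qquad\text{whenever }\|x\|\le M.$$

*Proof.* Put $R(x,t)=(\|x-tv\|^2-\|x\|^2)/t+2\langle v,J(x)\rangle$. Factoring the difference of squares shows that $R(x,t)\to0$ uniformly on $U$ as $t\downarrow0$. Since $R(x,t)=\|x\|R(x/\|x\|,t/\|x\|)$, the convergence is uniform on $\delta\le\|x\|\le M$ for each $\delta>0$. For $\|x\|\le\delta$ we have $R(x,t)\le4\delta\|v\|+t\|v\|^2$. It suffices to choose $\delta$ with $4\delta\|v\|<\varepsilon$. ∎

**Lemma 2.2.** *Let $\{d_n\}$, $\{b_n\}$, $\{\lambda_n\}$ be real sequences with $\sum\lambda_n=\infty$. Suppose that, for all large $n$, we have $0\le\lambda_n\le1$ and*

$$d_{n+1}\le(1-\lambda_n)d_n+\lambda_nb_n.$$

*Then $\limsup d_n\le\limsup b_n$.*

*Proof.* If $c>\limsup b_n$, then $d_{n+1}-c\le(1-\lambda_n)(d_n-c)$ from some index $m$ on. Hence $d_n-c\le(d_m-c)\prod_{j=m}^{n-1}(1-\lambda_j)\to0$. ∎

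## 3. MAIN RESULTS

**Theorem 3.1** (Jung [6, Theorem 3.1]). *Suppose that $E$ is reflexive, that its norm is uniformly Gâteaux differentiable, and that its nonempty weakly compact convex subsets have the fixed point property. Let $T_1,\dots,T_N$ be nonexpansive self-mappings of $C$ such that $F:=\bigcap_{i=1}^NFix(T_i)\neq\emptyset$ and*

(i) $T_NT_{N-1}\cdots T_1=T_1T_N\cdots T_2=\dots=T_{N-1}\cdots T_1T_N$;

(ii) *$F=Fix(S)$, where $S$ is the common value of the products in* (i).

*Let $f$ be a contraction of $C$, and let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy*

$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\beta_n\to0.$$

*If the sequence $\{x_n\}$ given by* (IS) *is asymptotically regular, then it converges in norm. Its limit $Q(f)$ is the only point $q\in F$ such that*

$$\langle q-f(q),J(q-p)\rangle\le0\qquad\text{for all }p\in F. \tag{VI}$$

*Proof.* Put $\lambda_n=(1-k)\alpha_n$, and put $v_p=(f(p)-p)/(1-k)$ for $p\in F$.

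**STEP 1.** *The sequence $\{x_n\}$ is bounded.* For $p\in F$ we have $\|y_n-p\|\le\|x_n-p\|$ and

$$x_{n+1}-p-\lambda_nv_p=\alpha_n(f(x_n)-f(p))+(1-\alpha_n)(y_n-p).$$

Therefore

$$\|x_{n+1}-p-\lambda_nv_p\|\le(1-\lambda_n)\|x_n-p\|. \tag{3.1}$$

By induction, $\|x_n-p\|\le\max\{\|x_0-p\|,\|v_p\|\}$. It follows that $\{y_n\}$, $\{f(x_n)\}$ and $\{T_{n+1}x_n\}$ are bounded too.

**STEP 2.** *We have $\|x_n-Sx_n\|\to0$.* By Step 1,

$$e_n:=\|x_{n+1}-T_{n+1}x_n\|\le\alpha_n\|f(x_n)-y_n\|+\beta_n\|x_n-T_{n+1}x_n\|\to0.$$

By (i), $S=T_{n+N}\cdots T_{n+1}$ for every $n$. Nonexpansiveness of the $T_i$ therefore gives

$$\|x_n-Sx_n\|\le\|x_n-x_{n+N}\|+e_n+\dots+e_{n+N-1}\to0.$$

**STEP 3.** *Choice of $q$.* For $z\in C$ define

$$\varphi_0(z)=\|x_0-z\|^2,\qquad\varphi_{n+1}(z)=(1-\lambda_n)\varphi_n(z)+\lambda_n\|x_{n+1}-z\|^2, \tag{3.2}$$

and let $\varphi(z)=\limsup_n\varphi_n(z)$.

Each $\varphi_n$ is a convex combination of the functions $\|x_j-\cdot\|^2$, and $\{x_j\}$ is bounded. Hence $\varphi$ is nonnegative, convex and Lipschitz on bounded sets, and its sublevel sets are bounded. By reflexivity these sets are weakly compact. So the set $K$ of minimizers of $\varphi$ on $C$ is nonempty, convex and weakly compact.

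Fix $z\in C$. Since $\|x_n-Sz\|\le\|x_n-Sx_n\|+\|x_n-z\|$, Step 2 shows that the numbers

$$b_n=\|x_{n+1}-Sz\|^2-\|x_{n+1}-z\|^2$$

satisfy $\limsup b_n\le0$. Lemma 2.2, with $d_n=\varphi_n(Sz)-\varphi_n(z)$, gives $\varphi(Sz)\le\varphi(z)$. Thus $S(K)\subset K$, and $S$ has a fixed point $q\in K$. By (ii), $q\in F$.

**STEP 4.** *We have $x_n\to q$.* Write $v=v_q$ and $w_n=x_n-q$. Apply $J(w_{n+1})$ to $w_{n+1}-\lambda_nv$ and use (3.1):

$$\|w_{n+1}\|^2-\lambda_n\langle v,J(w_{n+1})\rangle\le(1-\lambda_n)\|w_n\|\|w_{n+1}\|\le\frac{1-\lambda_n}{2}\big(\|w_n\|^2+\|w_{n+1}\|^2\big).$$

After rearrangement,

$$\|w_{n+1}\|^2\le(1-\lambda_n)\|w_n\|^2+\lambda_n\big(2\langle v,J(w_{n+1})\rangle-\|w_{n+1}\|^2\big). \tag{3.3}$$

Let $\varepsilon>0$. Choose $t\in(0,1-k)$ so that the inequality of Lemma 2.1 holds at every $w_n$, and put $z=q+tv$. This point lies on the segment from $q$ to $f(q)$, so $z\in C$. The choice of $t$ gives

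$$2\langle v,J(w_{n+1})\rangle-\|w_{n+1}\|^2\le\frac{(1-t)\|x_{n+1}-q\|^2-\|x_{n+1}-z\|^2}{t}+\varepsilon. \tag{3.4}$$

Now set

$$d_n=\|w_n\|^2+\frac{\varphi_n(z)-(1-t)\varphi_n(q)}{t}.$$

When $d_{n+1}$ is estimated by (3.2), (3.3) and (3.4), the fraction in (3.4) cancels against the new terms from (3.2). What remains is

$$d_{n+1}\le(1-\lambda_n)d_n+\lambda_n\varepsilon.$$

By Lemma 2.2, $\limsup d_n\le\varepsilon$, and therefore

$$\limsup_{n\to\infty}\big(t\|x_n-q\|^2+\varphi_n(z)\big)\le(1-t)\varphi(q)+t\varepsilon. \tag{3.5}$$

We use (3.5) twice. First, its left side is at least $\varphi(z)\ge\varphi(q)$, so $\varphi(q)\le\varepsilon$. Since $q$ does not depend on $\varepsilon$, we get $\varphi(q)=0$. Second, since $\varphi_n(z)\ge0$, (3.5) now gives $\limsup\|x_n-q\|^2\le\varepsilon$. Hence $x_n\to q$.

**STEP 5.** *The point $q$ is the only solution of* (VI) *in $F$.* Since $x_{n+1}-y_n=\alpha_n(f(x_n)-y_n)\to0$, we also have $y_n\to q$. Fix $p\in F$ and $t\in(0,1)$, and put $u_n=(1-t)y_n+tf(x_n)$. Then $x_{n+1}=(1-\alpha_n/t)y_n+(\alpha_n/t)u_n$. So, whenever $\alpha_n\le t$,

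$$\|x_{n+1}-p\|\le\Big(1-\frac{\alpha_n}{t}\Big)\|x_n-p\|+\frac{\alpha_n}{t}\|u_n-p\|.$$

Lemma 2.2 yields

$$\|q-p\|\le\|q-p+t(f(q)-q)\|. \tag{3.6}$$

Squaring (3.6) and applying (2.1) as $t\downarrow0$, we obtain (VI).

If $q'\in F$ is another solution, we add (VI) for $q$, with $p=q'$, to (VI) for $q'$, with $p=q$. This gives

$$\|q-q'\|^2\le\langle f(q)-f(q'),J(q-q')\rangle\le k\|q-q'\|^2,$$

so $q'=q$. ∎

**Remark 3.1.** In [6], $Q(f)$ is also described as the limit of the path $z_s=sf(z_s)+(1-s)Sz_s$, $0<s<1$. Theorem 3.1 does not need this description, but it can be recovered without quoting Theorem J.

For $p\in F$ and $\lambda=(1-k)s$, the computation in Step 1 gives $\|z_s-p-\lambda v_p\|\le(1-\lambda)\|z_s-p\|$. Applying $J(z_s-p)$, we get

$$\|z_s-p\|^2\le\langle v_p,J(z_s-p)\rangle.$$

So the path is bounded, and $z_s-Sz_s\to0$ as $s\to0$. As in Step 3, the function $\psi(z)=\limsup_{s\to0}\|z_s-z\|^2$ attains its minimum over $C$ at some $\bar q\in F$. For $\varepsilon>0$ and small $t>0$, Lemma 2.1 and the last display give

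$$\psi(\bar q)\le\psi(\bar q+tv_{\bar q})\le(1-2t)\psi(\bar q)+t\varepsilon.$$

Hence $\psi(\bar q)=0$, that is, $z_s\to\bar q$.

For $s\le t<1$, write $z_s=(1-s/t)Sz_s+(s/t)u_s$ with $u_s=(1-t)Sz_s+tf(z_s)$. Then $\|z_s-p\|\le\|u_s-p\|$ for $p\in F$. Letting $s\to0$ gives (3.6) for $\bar q$, so $\bar q=Q(f)$.

**Remark 3.2.** (1) Steps 1 and 2, the estimate leading to (3.3), and the uniqueness argument are standard (cf. [1, 6, 18]). Finding a fixed point among the minimizers of an asymptotic distance function, and then moving it towards the anchor, is the method of Reich [14]. The version with an upper limit comes from Edelstein's asymptotic centers [3] and was used for the path by Morales [11]; see the account in [9]. Remark 3.1 is a variant of that argument.

Such minimizations have also been carried out with Banach limits along explicit iterates, and we claim no novelty for minimizing along $\{x_n\}$. The ingredients we have not seen elsewhere are the weights in (3.2) and the cancellation that leads to (3.5).

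(2) Condition (i), the condition $\beta_n\to0$ and asymptotic regularity are used only in Step 2. So, with $E$, $f$ and $\{\alpha_n\}$ as in Theorem 3.1, the proof also gives the following statement. Let $S:C\to C$ be nonexpansive with $F=Fix(S)\ne\emptyset$, and let $x_n,y_n\in C$ satisfy

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\qquad\|y_n-p\|\le\|x_n-p\|\quad(p\in F).$$

If $\|x_n-Sx_n\|\to0$, then $\{x_n\}$ converges to the unique solution of (VI) in $F$.

(3) The fixed point property is used once, for the set $K$ in Step 3. A recent preprint [13] announces that every nonempty bounded closed convex subset of a reflexive space has this property. That would make the hypothesis redundant, but nothing above depends on it.
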